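\documentclass[aps,pra,twocolumn,amsmath,amssymb,amsfonts]{revtex4}

\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\pf}{\noindent{\bf Proof:} }

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Cryptographic Hardness of Quantum Sampling\\ for Rapidly Mixing Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classical computer can sample a Gibbs distribution once it has one rapidly mixing Markov chain. Quantum simulated annealing, which prepares the coherent quantum sample, needs a whole slowly-varying sequence of such chains. We show that one chain is not enough, assuming that learning with errors, indistinguishability obfuscation and injective one-way functions are sub-exponentially secure against quantum circuits. We construct random two-dimensional Ising models with finite-range, polynomially bounded couplings. With overwhelming probability their Glauber dynamics mixes in polynomial time from every initial state, and their partition functions are known to high precision. Yet no efficient quantum algorithm, given the model, prepares its quantum sample with non-negligible fidelity. If a polynomial number $k$ is fixed before the models are generated, it is even infeasible to turn $k$ quantum samples into $k+1$. Under the same assumptions, a thermofield double state can be hard to prepare when the thermal state is easy, and classical sampling together with computable amplitudes does not imply efficient state preparation.
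\end{abstract}


\maketitle

\section{Introduction}

Many quantum algorithms for sampling and counting work with the quantum sample
\[
|\pi\>=\sum_x\sqrt{\pi(x)}\,|x\>
\]
of the stationary distribution $\pi$ of a reversible Markov chain. If the chain has spectral gap $\delta$, Szegedy's quantum walk \cite{Szegedy} reflects around $|\pi\>$ in about $1/\sqrt\delta$ steps. Preparing the state is a separate problem.

Aharonov and Ta-Shma \cite{AT} solved this problem for the last member of a slowly-varying sequence $P_0,\ldots,P_r$. In such a sequence all chains have gap at least $\delta$, adjacent quantum samples have fidelity at least $p$, and $|\pi_0\>$ is easy to prepare. Wocjan and Abeyesinghe \cite{WA} lowered the cost to $r/(p\sqrt\delta)$ walk steps, up to logarithmic factors, and applied the result to Gibbs distributions; see also \cite{Somma}. Paths of this kind underlie later algorithms for partition functions \cite{HW,CH}, lattice systems \cite{GMC} and purified thermal states \cite{CKBG,FLTZ}.

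A classical sampler needs only the last chain. Is the rest of the sequence an artifact of our methods? More precisely, suppose that a classical Hamiltonian is written out explicitly and that its single-site dynamics mixes rapidly. Can a quantum computer prepare $|\pi\>$ in polynomial time?

Two obstacles to general quantum sampling are known, and neither answers this question. The first consists of query lower bounds, such as the one for index erasure \cite{AMRR}. They do not apply to an algorithm that can read the Hamiltonian. The second is that quantum sampling from all classical circuits would solve every problem in statistical zero knowledge, including graph isomorphism \cite{AT}. That reduction uses quantum samples to estimate an overlap $|\<\pi|\pi'\>|^2$. For rapidly mixing Gibbs distributions, however, a classical computer can already do this (compare \cite{VdN}). It draws $x$ from $\pi$ and $x'$ from $\pi'$ and evaluates
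\[
\sqrt{\frac{\pi(x')\,\pi'(x)}{\pi(x)\,\pi'(x')}}\,.
\]
The partition functions cancel, the mean is the overlap, and the second moment is $1$. The chain that arises from graph isomorphism escapes this estimator because it lives on a single orbit, and recognizing that orbit is the problem to be solved. To our knowledge, no hardness result was available when the energy is explicit and the chain mixes rapidly on the whole configuration space.

In this paper we answer the question negatively, under cryptographic assumptions. We assume sub-exponential quantum security of learning with errors (LWE) with sub-exponential modulus, of indistinguishability obfuscation, and of injective one-way functions. We then generate Ising models on a square lattice, with constant interaction range and polynomially bounded couplings and fields. Their Glauber dynamics mixes in polynomial time from every state, except with exponentially small probability over the model. No efficient quantum algorithm prepares their quantum samples with non-negligible fidelity. For any polynomial $k$ fixed in advance, the same holds for producing $k+1$ quantum samples from $k$. After padding to $n$ spins, the couplings are $\polylog(n)$ and the mixing time is $n\,\polylog(n)$, and quantum sampling still takes superpolynomial time.

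The dimension is optimal. On a line, transfer matrices give all conditional marginals, and these give the quantum sample \cite{GR}. Some computational assumption is also necessary, since the marginals of every Ising model are easy to compute if ${\rm P}={\rm PSPACE}$.

The proof has two parts. The first is cryptographic. We attach a signature to each vertex of a random Cayley graph and publish an obfuscated program that exchanges a valid signature for those of the neighbors. The graph is an expander. Under LWE it cannot be told apart from a long thin graph, in which an efficient algorithm reaches only a tiny fraction of the signed vertices. The holder of the signing key can test for the uniform superposition in either case, so nobody else can prepare it.

The second part is unconditional. It turns any efficiently described expander with one known vertex into a rapidly mixing two-dimensional Ising model. The difficulty is that the usual penalty terms for a circuit create local minima, which destroy mixing. We build an energy landscape in which every excited configuration has a short path downhill, while the ground states inherit the expansion.

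The first part borrows several techniques. Signed vertices with an obfuscated successor program, and cuts at hidden positions, are due to Bitansky, Paneth and Rosen \cite{BPR}, who used them on a directed line. We also use punctured programming \cite{SW}, input-by-input hybrids \cite{CLTV}, and Regev's switch between uniform vectors and LWE samples \cite{Regev}. States verified by a Markov chain have been proposed as quantum money \cite{Lut,Knots,LMZ}; there the chain preserves a serial number and so has many components. Assumptions of the type used here are known to give publicly verifiable unclonable states \cite{Zhandry,SZ}. Risteski and Vuong \cite{RV} embed signatures in Ising models, in a setting where classical sampling is itself the hard task.

We proceed as follows. Section~II fixes notation and states the assumptions. Section~III develops the primitives for both parts of the proof. Section~IV combines them into the main theorem. Section~V derives the consequences for quantum simulated annealing and for related states.

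\section{Markov chains and cryptographic assumptions}

An {\em Ising model} is a quadratic polynomial $H$ in bits $x_1,\ldots,x_n$. Substituting $x_i=(1+\sigma_i)/2$ gives the usual form with couplings and fields. If the bits sit on the sites of a square in $\Z^2$ and only bits at distance at most $R$ are coupled, the model has {\em range} $R$. We absorb the temperature into $H$, so the Gibbs distribution is $\pi(x)=e^{-H(x)}/Z$.

One step of the {\em Glauber dynamics} $P$ picks a uniformly random bit and resamples it from $\pi$, conditioned on the other bits. Thus $P$ is an average of $n$ orthogonal projections in $L^2(\pi)$ and has no negative eigenvalues. Its spectral gap $\delta$ is the largest number such that, for all real functions $g$,
\begin{equation}\label{eq:gap}
\delta\,{\rm Var}_\pi(g)\le\frac1n\sum_{x\sim x'}
\frac{\pi(x)\pi(x')}{\pi(x)+\pi(x')}\big(g(x)-g(x')\big)^2 .
\end{equation}
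The sum is over unordered pairs that differ in one bit. From every initial state, the variation distance to $\pi$ is at most $\epsilon$ after
\begin{equation}\label{eq:mix}
\Big\lceil\frac1\delta\,\ln\frac1{\epsilon\,\min_x\pi(x)}\Big\rceil
\end{equation}
steps \cite{LP}.

For a function $g$ on a finite graph, let $D(g)$ be the sum of $(g(x)-g(x'))^2$ over all edges. The graph has {\em Poincar\'e constant} $C$ if
\[
\min_{c}\sum_x\big(g(x)-c\big)^2\le C\,D(g)
\]
for all $g$. Unless other edges are specified, we regard a set $\Gamma$ of bit strings as a graph whose edges are single flips. We write $|\Gamma\>$ for the uniform superposition over $\Gamma$. The fidelity of a state $\rho$ with $|\phi\>$ is $\<\phi|\rho|\phi\>$.

All adversaries are non-uniform quantum circuits. We call two distributions on strings {\em $\kappa$-indistinguishable} if no circuit of size at most $2^\kappa$ distinguishes them with advantage greater than $2^{-\kappa}$. The following assumptions are the usual sub-exponential ones, with the security parameters rescaled polynomially. They are required for all sufficiently large parameters.

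\begin{assumption}[LWE \cite{Regev}]
Let $q=2^{3\lambda}$. There are a polynomial $m=m(\lambda)$ and a distribution $\chi$ on integers of absolute value at most $2^{\lambda-1}$ with the following property. For every polynomial $d$ and a uniform secret $t\in\Z_q^m$, a list of $d$ independent samples $(b,\,b\cdot t+e)$, with $b$ uniform in $\Z_q^m$ and $e$ drawn from $\chi$, is $\lambda$-indistinguishable from a list of $d$ uniform elements of $\Z_q^{m+1}$.
\end{assumption}

\begin{assumption}
The following classical polynomial-time primitives exist. In {\rm (a)--(c)} the security parameter is $\kappa$, and all lengths are polynomial in $\kappa$.
\begin{enumerate}
\item[(a)] An obfuscator $\cO$, which maps a Boolean circuit to a random circuit computing the same function. Obfuscations of two circuits of equal size that compute the same function are $\kappa$-indistinguishable \cite{Barak}.
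\item[(b)] An injective function $f$ on $\{0,1\}^{\ell(\kappa)}$ that no circuit of size $2^\kappa$ inverts, on a uniform input, with probability greater than $2^{-\kappa}$.
\item[(c)] A puncturable pseudorandom function $F_K$, for any polynomial input and output lengths. For every fixed input $y$, a punctured key $K\{y\}$ evaluates $F_K$ at all other inputs, and $(K\{y\},F_K(y))$ is $\kappa$-indistinguishable from $K\{y\}$ together with a uniform string.
\item[(d)] A generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ whose output on a uniform seed is $\lambda^{c_0}$-indistinguishable from uniform, for a constant $0<c_0<1$.
\end{enumerate}
\end{assumption}

Items (c) and (d) have standard constructions from (b) \cite{HILL,GGM,SW}; we list them to fix notation. The strongest ingredient is (a), since the quantum security of obfuscation rests on candidate constructions.

\section{Primitives}

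The two parts of the proof meet in the following object.

\begin{definition}[Presented graph]
A presented graph consists of a set $S$ of bit strings of equal length, permutations $N_1,\ldots,N_d$ of $S$, and a vertex $s_0\in S$. It has one edge $\{s,N_is\}$ for each pair $(s,i)$. Its description consists of $s_0$ and a Boolean circuit that decides membership in $S$ and evaluates all $N_i$ and $N_i^{-1}$ on $S$.
\end{definition}

\subsection{An expander whose quantum sample cannot be copied}

Fix a polynomial $k=k(\lambda)$ with nonnegative integer values. Put
\begin{align*}
Y&=\Z_q^{m+1}, & \mu&=\log_2|Y|,\\
d&=8(\mu+\lambda), & \kappa&=(k+2)\mu+\lambda,
\end{align*}
and $\ell=\ell(\kappa)$. Given $a_1,\ldots,a_d\in Y$ and a circuit for a function $\Phi:Y\to\{0,1\}^\ell$, let $Q[\Phi]$ be the following program. On input $(y,\sigma)$ it rejects if $\sigma\ne\Phi(y)$. Otherwise it returns the $2d$ values $\Phi(y\pm a_i)$. All programs in this subsection are padded to one common size $\poly(\lambda)$ before they are obfuscated.

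Choose $a_1,\ldots,a_d$ uniformly and choose a key $K$ for $F_K:Y\to\{0,1\}^\ell$. The {\em signed graph} is
\begin{align*}
S&=\{(y,F_K(y)):y\in Y\},\\
N_i(y,F_K(y))&=(y+a_i,F_K(y+a_i)),
\end{align*}
with $s_0=(0,F_K(0))$. It is presented by the $a_i$, the program $\cO(Q[F_K])$ and $s_0$. The key is not part of the description.

The first lemma is the abelian case of the Alon--Roichman theorem \cite{AR}.

\begin{lemma}\label{lem:expand}
With probability at least $1-2^{-\lambda}$, the signed graph has Poincar\'e constant $1$.
\end{lemma}
\pf The graph is isomorphic to a Cayley graph of $Y$. The characters $\xi$ of $Y$ diagonalize the form $D$, with eigenvalues $2\sum_i(1-{\rm Re}\,\xi(a_i))$. For nontrivial $\xi$, the numbers ${\rm Re}\,\xi(a_i)$ are independent, lie in $[-1,1]$ and have mean zero. By Hoeffding's inequality their sum exceeds $d/2$ with probability at most $e^{-d/8}$. Hence all nontrivial eigenvalues are at least $d\ge1$, except with probability $2^\mu e^{-\mu-\lambda}\le2^{-\lambda}$.

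\medskip
We next examine what happens if the $a_i$ are LWE samples with secret $t$. For $y=(y',y'')\in\Z_q^m\times\Z_q$, define the height
\[
h(y)=y''-y'\cdot t \bmod q\,.
\]
This is a surjective homomorphism. Adding $\pm a_i$ changes it by at most $B=2^{\lambda-1}$, modulo $q$. Write $h(y)$ with $3\lambda$ bits and let $o(y)$ be the middle $\lambda$ bits.

Fix a $\lambda$-bit number $\omega$. We partition $Y$ into $2^\lambda$ {\em rooms} of equal size, according to the top $\lambda$ bits of
\[
h(y)-\omega2^\lambda-B \bmod q\,.
\]
If $o(y)\ne\omega$, the lower $2\lambda$ bits of this quantity form a number in $[B,2^{2\lambda}-B)$. Therefore
\begin{equation}\label{eq:room}
o(y)\ne\omega\ \Longrightarrow\ \text{all $y\pm a_i$ lie in the room of $y$.}
\end{equation}
For $\nu\in\{0,1\}^{2\lambda}$, let $Q_\nu[\Phi]$ reject whenever $G(o(y))=\nu$ and behave like $Q[\Phi]$ otherwise. When $\nu=G(\omega)$, this program never leads from one room to another. The next lemma shows that its obfuscation does not help to enter another room either.

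\begin{lemma}\label{lem:sealed}
Suppose Assumption~2 holds. Fix $t$, the $a_i$ and $\omega$ as above, and let $\nu=G(\omega)$. Fix a room $X$, a point $y^*\in X$ and points $y_0,\ldots,y_k\notin X$. A circuit of size at most $2^{\kappa-1}$ that receives $\cO(Q_\nu[F_K])$ and $F_K(y_0),\ldots,F_K(y_k)$ outputs $F_K(y^*)$ with probability at most $(4|Y|+3)2^{-\kappa}$.
\end{lemma}
\pf For a function $\Phi$, consider the experiment in which the circuit receives $\cO(Q_\nu[\Phi])$ and $\Phi(y_0),\ldots,\Phi(y_k)$, and wins if it outputs $\Phi(y^*)$. Choose $z\in\{0,1\}^\ell$ uniformly. For $0\le j\le|Y|$, let $\Phi_j(y)=F_K(y)\oplus z$ if $y$ lies in $X$ and is among the first $j$ elements of $Y$ in lexicographic order. Otherwise let $\Phi_j(y)=F_K(y)$.

Each step below changes the winning probability by at most $2^{-\kappa}$. Replacing $F_K$ by $\Phi_0$ is one application of (a). To pass from $\Phi_{j-1}$ to $\Phi_j$, let $y$ be the $j$th element. If $y\notin X$, the two functions agree and (a) suffices. If $y\in X$, we take four steps.

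First, by (a), we evaluate $\Phi_{j-1}$ from $K\{y\}$, $z$ and a stored value $F_K(y)$. The whole experiment, including the winning condition, can now be run from these data. Second, by (c), we replace the stored value by a uniform string. Adding $z$ to this string does not change the joint distribution. Third, by (c) again, we replace the result by $F_K(y)\oplus z$. Fourth, by (a), we return to the unpunctured key, which gives $\Phi_j$.

The final function $\Phi_{|Y|}$ equals $F_K\oplus z$ on $X$ and $F_K$ elsewhere. Consider the following program, which contains $f(z)$ but not $z$. On input $(y,\sigma)$ it rejects if $G(o(y))=\nu$. Otherwise it computes $z'=\sigma\oplus F_K(y)$. It checks that $z'=0$ if $y\notin X$, and that $f(z')=f(z)$ if $y\in X$. It rejects if the check fails, and otherwise returns the values $F_K(y\pm a_i)\oplus z'$.

By (\ref{eq:room}) and the injectivity of $f$, this program computes the same function as $Q_\nu[\Phi_{|Y|}]$. One more application of (a) lets us obfuscate it instead. All inputs of the circuit can now be generated from $K$ and $f(z)$, and a winning output reveals $z$. By (b), this happens with probability at most $2^{-\kappa}$. We have taken at most $4|Y|+2$ steps, which gives the bound.

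\begin{lemma}\label{lem:clone}
Suppose Assumptions~1 and~2 hold. Let a circuit of size at most $2^{\lambda^{c_0}-1}$ receive the description of the signed graph and $|S\>^{\otimes k}$. For large $\lambda$, the expected fidelity of its output with $|S\>^{\otimes(k+1)}$ is at most
\[
2^{-\lambda^{c_0}}+\big(17+(k+2)^2\big)2^{-\lambda}.
\]
\end{lemma}
\pf With the key $K$ one can prepare $|S\>$, by evaluating $F_K$ on the uniform superposition over $Y$. Running this backwards implements the projection onto $|S\>$. So the expected fidelity is the acceptance probability of an experiment of size at most $2^{\lambda^{c_0}}$. It takes the $a_i$ as input, chooses $K$, supplies the description and the copies, runs the circuit and tests the output. We change the experiment three times, always keeping $S=\{(y,F_K(y)):y\in Y\}$.
\begin{enumerate}
\item Replace the $a_i$ by LWE samples. The acceptance probability changes by at most $2^{-\lambda}$.
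\item Replace $Q[F_K]$ by $Q_\nu[F_K]$ with uniform $\nu$. Except with probability $2^{-\lambda}$, the string $\nu$ is outside the image of $G$ and the programs are equivalent. The change is at most $2^{-\lambda}+2^{-\kappa}$.
\item Replace $\nu$ by $G(\omega)$ with uniform $\omega$. The change is at most $2^{-\lambda^{c_0}}$.
\end{enumerate}

Now fix $t$, the $a_i$ and $\omega$. Let $|\phi\>=|S\>^{\otimes(k+1)}$. Let $\Pi$ project onto the span of those $(k+1)$-tuples of elements of $S$ whose $y$-components, together with $0$, lie in $k+2$ different rooms. Since the room of a uniform $y$ is uniform,
\[
\big\|(I-\Pi)|\phi\>\big\|^2\le\tbinom{k+2}{2}2^{-\lambda}.
\]
Let $V$ be the isometry that the circuit applies to the $k$ copies, with its work space retained. The fidelity satisfies
\[
\big\|\<\phi|V|S\>^{\otimes k}\big\|^2\le
2\big\|\Pi V|S\>^{\otimes k}\big\|^2+2\big\|(I-\Pi)|\phi\>\big\|^2 .
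\]
By the Cauchy--Schwarz inequality,
\[
\big\|\Pi V|S\>^{\otimes k}\big\|^2\le
\sum_{\vec y\in Y^k}\big\|\Pi V|\vec y,F_K(\vec y)\>\big\|^2 .
\]

The term for $\vec y=(y_1,\ldots,y_k)$ is the probability that the circuit, run on this classical input and then measured, returns a tuple in the range of $\Pi$. Such a tuple meets $k+1$ rooms other than the room of $0$. It therefore contains a pair $(y^*,F_K(y^*))$ whose room contains none of $0,y_1,\ldots,y_k$. For each fixed $\vec y$ and $y^*$, Lemma~\ref{lem:sealed} with $y_0=0$ bounds the probability of this event. The expectation of the sum is thus at most
\[
|Y|^{k+1}(4|Y|+3)\,2^{-\kappa}\le7\cdot2^{-\lambda}.
\]
So the last experiment accepts with probability at most $(14+(k+2)^2)2^{-\lambda}$. Adding the three changes proves the lemma.

\subsection{Constraints in two dimensions}

The rest of this section uses no assumptions. We call a collection of constraints, or of energy terms, {\em local} if the bits are placed on the sites of a rectangle in $\Z^2$ in the following way. Every site carries at least one and at most $O(1)$ bits, every member of the collection involves bits within distance $O(1)$ of each other, and every bit occurs in $O(1)$ members. These constants are absolute.

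We first realize a presented graph by single flips among the solutions of local constraints. A solution always holds a complete verification of some vertex. It moves by writing down a neighbor and then erasing the old vertex, as in Bennett's reversible computation \cite{Bennett}.

\begin{lemma}\label{lem:csp}
From a presented graph with a description of size $L$, one can compute in time $\poly(L)$ a local system of constraints and one solution $x^*$. The set $\Gamma$ of all solutions has the following properties.
\begin{enumerate}
\item For a known $M=\poly(L)$ there is a bijection $S\times\{1,\ldots,M\}\to\Gamma$. Both it and its inverse can be computed from the description in time $\poly(L)$.
\item If $S$ has Poincar\'e constant $C$, then $\Gamma$ has Poincar\'e constant $2M^2(1+4dC)$.
\end{enumerate}
\end{lemma}
\pf Index the $N_i$ by $\Z_d$ and put $S'=S\times\Z_d$. Take the graph on $\{0,1,2,3\}$ with the five edges $01,02,03,12,13$. Label these edges by permutations of $S'$:
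\begin{align*}
\varphi_{01}&=\varphi_{02}=\varphi_{03}={\rm id},\\
\varphi_{12}(s,i)&=(s,i+1),\qquad \varphi_{13}(s,i)=(N_is,i).
\end{align*}
For the reversed edges put $\varphi_{p'p}=\varphi_{pp'}^{-1}$.

For each $p\in\{0,1,2,3\}$ we set up a computation tableau, called {\em page} $p$. It is a rectangular array of cells over a fixed finite alphabet. The first row holds a binary string. Every later symbol is a position-dependent function of the at most three nearest symbols in the row above. The last row contains a validity bit, which says whether the first row is the zero-padded encoding of an element $w\in S'$. If it is, the last row also contains the zero-padded encodings of $\varphi_{pp'}(w)$, on a separate track for each neighbor $p'$ of $p$.

Such tableaux of size $\poly(L)$ are obtained from the given circuit by moving the inputs of each gate together with swaps. We give all four pages the same shape, with $M_0$ cells and an even number of rows. We order the cells row by row, alternating the direction.

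A cell is represented by one bit for each symbol. At most one of these bits may be set, and the cell is {\em empty} if none is. A single flip therefore fills or empties a cell. The further constraints are as follows.
\begin{enumerate}
\item[(i)] A cell other than the first may be filled only if its predecessor is filled.
\item[(ii)] A filled cell in the first row holds $0$ or $1$. A filled cell in a later row has filled cells above it and holds the symbol they prescribe. The validity bit, if present, is $1$.
\item[(iii)] Let $p,p'$ be neighbors. In every column where both cells are filled, the first row of page $p'$ agrees with track $p'$ in the last row of page $p$.
\item[(iv)] Either exactly one page is nonempty and it is full, or exactly two pages are nonempty, they are neighbors, and at least one of them is full.
\end{enumerate}
Fold each page in half, so that its last row lies on its first row, and stack the four pages. Then (i)--(iii) are local. Given (i), constraint (iv) can be expressed through the first and last cells of the pages. These all lie on one site, because the number of rows is even. So (iv) is local too.

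We now list the solutions. A full page $p$ is the tableau of some $w\in S'$. If no other page is nonempty, we call the solution the {\em hub} $(w,p)$. If a neighbor $p'$ is nonempty, (i)--(iii) force it to be an initial segment of the tableau of $\varphi_{pp'}(w)$. Conversely, every such segment is allowed, since $\varphi_{pp'}(w)\in S'$ and $\varphi_{p'p}\varphi_{pp'}(w)=w$.

Hence $\Gamma$ consists of the hubs and, for each $w$ and each of the five edges $p<p'$, a path of $2M_0$ flips from $(w,p)$ to $(\varphi_{pp'}(w),p')$. The path first fills page $p'$ and then empties page $p$. An interior vertex determines its path and its position on the path, since one of its two pages is full.

For $s\in S$, let $\Gamma_s$ consist of the hubs $(w,p)$ with $w\in\{s\}\times\Z_d$ and the interior vertices of the paths that start at them. These sets partition $\Gamma$, and each has
\[
M=d\,\big(4+5(2M_0-1)\big)
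\]
elements. This list gives the bijection in the first claim. We take $x^*$ to be the hub $((s_0,0),0)$.

Each $\Gamma_s$ is connected, by the edges $01,02,03,12$. The edge $13$ joins it to every $\Gamma_{N_is}$. Choose a point $x_s$ in each $\Gamma_s$. For any $g$ and $c$,
\begin{align*}
\sum_{x\in\Gamma}(g(x)-c)^2\le{}&2\sum_s\sum_{x\in\Gamma_s}(g(x)-g(x_s))^2\\
&+2M\sum_s(g(x_s)-c)^2 .
\end{align*}
Using paths of length at most $M$ inside $\Gamma_s$, we bound the first term by $2M^2D(g)$. For the best $c$, the second term is at most
\[
2MC\sum_{s,i}\big(g(x_s)-g(x_{N_is})\big)^2 .
\]
The two points in each summand are joined by a path of length at most $2M$ inside $\Gamma_s\cup\Gamma_{N_is}$. An edge of $\Gamma$ lies in at most $2d$ of these unions. So the second term is at most $8dM^2C\,D(g)$.

\subsection{Removing local minima}

Counting violated constraints gives an energy with the right ground states, but it can trap the dynamics. We therefore let a violation start an erasure that spreads over the whole system, after which the known solution $x^*$ is written in. The energy released by the violation pays for the entire process.

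\begin{lemma}\label{lem:descent}
Take a local system of constraints on $N$ bits, with a known solution $x^*$. One can efficiently construct a local energy $E(x,u,v)$ on $3N$ bits, whose terms take values in $\{0,\ldots,\poly(N)\}$, with two properties. First, $E=0$ exactly when $x$ is a solution and $u=v=0$. Second, every configuration with $E>0$ has a single flip that lowers $E$.
\end{lemma}
\pf Number the bits along a path that snakes through the rectangle, so that consecutive bits are on equal or adjacent sites. Place $u_i$ and $v_i$ on the site of $x_i$. Call position $i$ {\em live} if $(u_i,v_i)=(0,0)$, {\em dead} if $(u_i,v_i)=(0,1)$, and {\em reset} if $u_i=1$.

Let $A$ be the number of violated constraints that involve no dead position. Let $\Delta$ bound the number of constraints on one bit, and put $J=10N+5$. With $[\,\cdot\,]$ denoting an indicator, define
\begin{align*}
E={}&J\sum_{i=2}^N(N+1-i)\,u_i(1-u_{i-1})\\
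&+(\Delta+1)J\sum_iu_i\,[x_i\ne x_i^*]+JA\\
&+5\sum_{i<N}i\,[i\text{ live},\ i+1\text{ dead}]\\
&+5\sum_{i>1}(N+1-i)\,[i\text{ live},\ i-1\text{ dead}]+\sum_ib_i\,,
\end{align*}
where
\[
b_i=\begin{cases}
0&\text{if $i$ is live,}\\
1+v_i&\text{if $i$ is reset,}\\
3+[x_i\ne x_i^*]&\text{if $i$ is dead.}
\end{cases}
\]
The energy is local, and its zeros are as claimed. We call the summands with prefactor $5$ the fronts. One flip raises the fronts by at most $10N$ in total, and raises $\sum_ib_i$ by at most $4$. Together this is less than $J$.

Given a configuration, use the first of the following cases that applies.

1. Some $i\ge2$ has $u_i=1$ and $u_{i-1}=0$. Set $u_i=0$. The first line drops by at least $J$, and the second line does not increase. So $E$ decreases.

2. Some reset position has $x_i\ne x_i^*$. Flip $x_i$. This gains $(\Delta+1)J$ and costs at most $\Delta J$.

3. We have $A>0$. A constraint counted by $A$ involves a live position, because all reset positions now agree with the solution $x^*$. Make that position dead. Then $JA$ drops by at least $J$, so $E$ decreases.

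4. A live position $i$ is next to a dead one. Make $i$ dead. If $i+1$ is dead, a front of value $5i$ disappears, and the only possible new front has value $5(i-1)$. The case where $i-1$ is dead is symmetric. Since $b_i$ rises by at most $4$ and $A$ stays zero, $E$ decreases.

In the remaining cases the reset positions are $1,\ldots,j$ for some $j\ge0$, and they agree with $x^*$. The other positions are all dead or all live, and $A=0$.

5. We have $j<N$ and the other positions are dead. If $x_{j+1}\ne x^*_{j+1}$, flip $x_{j+1}$. Otherwise set $u_{j+1}=1$. Either way $b_{j+1}$ drops by one. There are no live positions, so there are no fronts, and every constraint without a dead position sees only values of $x^*$. Hence nothing else changes.

6. No position is dead and $j\ge1$. Set $v_j=0$ if $v_j=1$, and otherwise set $u_j=0$. Then $b_j$ drops by one and nothing else changes.

If no case applies, all positions are live and $A=0$, so $E=0$.

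\subsection{Pair interactions without barriers}

We must now reduce the energy to pair interactions without creating barriers. Say that an energy {\em descends in $l$ flips} if every configuration of positive energy starts a path of at most $l$ flips along which the energy never rises and at whose end it is strictly lower.

\begin{lemma}\label{lem:quad}
Let $E=\sum_\tau E_\tau$ be a local energy on $N$ bits $x$, with terms taking values in $\{0,\ldots,U\}$, where $U\ge1$. Suppose that $E$ descends in one flip, and let $\Gamma$ be its zero set. One can efficiently construct a local quadratic polynomial $E'(x,z)\ge0$ in $O(N)$ bits, with integer coefficients of size $O(U)$, such that the following hold.
\begin{enumerate}
\item The zero set of $E'$ is $\Gamma'=\{(x,z):x\in\Gamma,\ z\in\cF_x\}$, where $\cF_x=\prod_\tau\cF_{\tau,x}$. Each $\cF_{\tau,x}$ is a set of strings of length $O(1)$. It depends only on the bits in term $\tau$, and its size does not depend on $x$.
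\item $E'$ descends in $O(1)$ flips.
\item If $\Gamma$ has Poincar\'e constant $C$, then $\Gamma'$ has Poincar\'e constant $O(1+NC)$.
\end{enumerate}
\end{lemma}
\pf Consider one term as a function on a cube $\{0,1\}^w$, and for now write $x$ for its $w$ arguments. Introduce a bit $z_e$ for every edge $e$ of this cube. Suppose $e$ has direction $j$ and endpoints $e^0,e^1$, with $j$th coordinates $0$ and $1$. Define the affine function
\begin{align*}
A_e(x)={}&(1-x_j)E_\tau(e^0)+x_jE_\tau(e^1)\\
&+(2w+1)U\sum_{i\ne j}[x_i\ne e^0_i]\,.
\end{align*}
It equals $E_\tau(x)$ if $x\in e$ and is at least $(2w+1)U$ otherwise. Replace the term by
\begin{align*}
E'_\tau={}&\sum_ez_eA_e(x)-\sum_{\{e,e'\}}z_ez_{e'}E_\tau(e\cap e')\\
&+U(|z|-1)(|z|-2)\,.
\end{align*}
Here $|z|=\sum_ez_e$, and the second sum is over pairs of distinct edges that share a vertex. Call $e$ selected if $z_e=1$. Let $\cF_{\tau,x}$ be the set of $z$ that select one or two edges, all of which contain $x$. It has $w(w+1)/2$ elements.

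Suppose a selected edge does not contain $x$. Deselecting it lowers the first part of $E'_\tau$ by at least $(2w+1)U$. It raises the second part by at most $2(w-1)U$ and the third by at most $2U$. So $E'_\tau$ decreases. If instead all selected edges contain $x$, then
\[
E'_\tau=E_\tau(x)+\big(U-\tfrac12E_\tau(x)\big)(|z|-1)(|z|-2)\,.
\]
This equals $E_\tau(x)$ on $\cF_{\tau,x}$. If $|z|=0$, selecting an edge at $x$ lowers it, and if $|z|\ge3$, deselecting an edge lowers it.

Thus every $z\notin\cF_{\tau,x}$ has a flip that lowers $E'_\tau$. It follows that $E'_\tau\ge E_\tau(x)$, with equality exactly on $\cF_{\tau,x}$. Using separate bits $z$ for each term and putting $E'=\sum_\tau E'_\tau$ proves the first claim.

Within $\cF_{\tau,x}$, any single edge at $x$ can be made the only selected edge in at most three flips. Let $x'$ be obtained from $x$ by flipping bit $j$. In a term that involves $j$, the selection consisting of the edge from $x$ to $x'$ lies in both $\cF_{\tau,x}$ and $\cF_{\tau,x'}$. For the other terms the two sets are equal. Only $O(1)$ terms involve $j$. Consequently, $\cF_x\cap\cF_{x'}$ can be reached from anywhere in $\cF_x$ by $O(1)$ flips within $\cF_x$, and
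\begin{equation}\label{eq:share}
|\cF_x\cap\cF_{x'}|\ge\theta\,|\cF|
\end{equation}
for an absolute constant $\theta>0$. Here $|\cF|$ is the common size of the sets $\cF_x$.

For the second claim, let $E'(x,z)>0$. If $z\notin\cF_x$, one flip lowers the energy. Otherwise $E(x)>0$, and there is a neighbor $x'$ with $E(x')<E(x)$. Move $z$ into $\cF_x\cap\cF_{x'}$ at constant energy, and then change $x$ to $x'$.

For the third claim, let $g$ be a function on $\Gamma'$. Let $\bar g(x)$ be its mean over $\cF_x$, and put
\[
V_x=\sum_{z\in\cF_x}\big(g(x,z)-\bar g(x)\big)^2 .
\]
The graph $\cF_x$ is a Cartesian product of connected graphs of size $O(1)$. The least nonzero Laplacian eigenvalue of a product is the least one among its factors, so $\sum_xV_x=O(D(g))$. For the best constant $c$,
\[
\sum_{\Gamma'}(g-c)^2\le\sum_xV_x+C|\cF|\sum_{x\sim x'}\big(\bar g(x)-\bar g(x')\big)^2 .
\]
By (\ref{eq:share}), each edge $x\sim x'$ of $\Gamma$ satisfies
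\begin{align*}
\theta|\cF|\big(\bar g(x)-\bar g(x')\big)^2&\le3V_x+3V_{x'}\\
&\hspace{-1.2cm}+3\!\!\sum_{z\in\cF_x\cap\cF_{x'}}\!\!\big(g(x,z)-g(x',z)\big)^2 .
\end{align*}
Every $x$ has at most $N$ neighbors, so the right-hand sides sum to $O(N)D(g)$. This proves the claim.

\subsection{From ground states to rapid mixing}

\begin{lemma}\label{lem:gap}
Let $E':\{0,1\}^n\to\{0,\ldots,U'\}$ descend in $l$ flips, and let $\Gamma'$ be its zero set. For $H=4nE'$ we have
\[
|\Gamma'|\le Z\le|\Gamma'|+2^{-4n},\qquad
\big\||\pi\>-|\Gamma'\>\big\|\le2^{-n}.
\]
If $\Gamma'$ has Poincar\'e constant $C$, the gap of the Glauber dynamics satisfies
\[
1/\delta\le8n\big(C+l\,U'(n+1)^l\big).
\]
\end{lemma}
\pf The configurations outside $\Gamma'$ have total weight at most $2^ne^{-4n}\le2^{-4n}$. This bounds $Z$. It also gives $\<\pi|\Gamma'\>^2=\pi(\Gamma')\ge1-2^{-4n}$, and hence the bound on the distance.

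For the gap, put
\[
\cE(g)=\sum_{x\sim x'}\min\{\pi(x),\pi(x')\}\big(g(x)-g(x')\big)^2 .
\]
For every $x\notin\Gamma'$, fix a simple descending path of at most $l$ flips and call its endpoint $Tx$. The orbit $x,Tx,T^2x,\ldots$ ends at a point $\bar x\in\Gamma'$ after at most $U'$ steps. If the orbit of $x$ contains $y\ne x$, then $E'(x)\ge E'(y)+1$. So for every $y$,
\begin{equation}\label{eq:load}
\sum_{x:\,y\in{\rm orbit}(x)}\pi(x)\le(1+2^ne^{-4n})\,\pi(y)\le2\pi(y)\,.
\end{equation}
For any $c$ we have
\begin{align*}
{\rm Var}_\pi(g)\le{}&2\sum_x\pi(x)\big(g(x)-g(\bar x)\big)^2\\
&+2\sum_x\pi(x)\big(g(\bar x)-c\big)^2 .
\end{align*}
The distribution $\pi$ is constant on $\Gamma'$. By (\ref{eq:load}), the second term is therefore at most $4C\,\cE(g)$ for the best $c$. By Cauchy--Schwarz along the orbits and (\ref{eq:load}), the first term is at most
\[
4U'\sum_{y\notin\Gamma'}\pi(y)\big(g(y)-g(Ty)\big)^2 .
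\]
Every point on the path from $y$ to $Ty$ has probability at least $\pi(y)$. An edge lies on this path for at most $(n+1)^l$ choices of $y$. So the first term is at most $4U'l(n+1)^l\cE(g)$. The right-hand side of (\ref{eq:gap}) is at least $\cE(g)/(2n)$, and the bound on $\delta$ follows.

\section{Hardness of quantum sampling}

We can now put the primitives together.

\begin{theorem}\label{thm:main}
Suppose Assumptions~1 and~2 hold. There are constants $R$ and $c>0$ such that the following is true for every polynomial $k=k(\lambda)$ with nonnegative integer values, including $k=0$.

A randomized classical algorithm, running in time $\poly(\lambda)$, outputs an integer $Z_0$ and an Ising model $H$. The model has range $R$, lives on a square of $n=\poly(\lambda)$ sites, and has integer coefficients of size $\poly(\lambda)$. These polynomials may depend on $k$. For all large $\lambda$:
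\begin{enumerate}
\item The partition function satisfies $|Z/Z_0-1|\le2^{-\lambda}$.
\item With probability at least $1-2^{-\lambda}$, the Glauber dynamics has gap at least $1/\poly(\lambda)$. It then comes within variation distance $\epsilon\le1/2$ of $\pi$ in $\poly(\lambda)\log(1/\epsilon)$ steps, from every initial state.
\item Let any quantum circuit of size at most $2^{\lambda^c}$ receive $(H,Z_0)$ and $|\pi\>^{\otimes k}$. Averaged over the model, the fidelity of its output with $|\pi\>^{\otimes(k+1)}$ is at most $2^{-\lambda^c}$.
\end{enumerate}
\end{theorem}
\pf Generate the signed graph and apply Lemmas~\ref{lem:csp}, \ref{lem:descent} and \ref{lem:quad} in turn. This uses only the description of the graph. The result is a local quadratic polynomial $E'$ in $n'$ bits, with $\lambda\le n'\le\poly(\lambda)$. Its coefficients and values are polynomially bounded, and it descends in $O(1)$ flips. Put $H=4n'E'$.

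To obtain one bit per site, replace every site by a square block of constant size. The range is then an absolute constant $R$. Fill all unused sites of an enclosing square with free bits, which do not occur in $H$. Let $n$ be the total number of bits. Each free bit contributes a factor $2$ to $Z$ and a tensor factor $|+\>=(|0\>+|1\>)/\sqrt2$ to $|\pi\>$.

The zero set $\Gamma'$ of $E'$ has exactly $|Y|\,M\,|\cF|$ elements. Put $Z_0=2^{n-n'}|Y|\,M\,|\cF|$. The first claim follows from Lemma~\ref{lem:gap}.

Suppose the event in Lemma~\ref{lem:expand} occurs. By Lemma~\ref{lem:csp}, the solution set has Poincar\'e constant $\poly(\lambda)$. Lemma~\ref{lem:descent} only appends zeros to the solutions, and Lemma~\ref{lem:quad} keeps the constant polynomial. Lemma~\ref{lem:gap} now gives a gap $\delta'\ge1/\poly(\lambda)$ for the $n'$ coupled bits. With the free bits included, $n(I-P)$ is a sum of operators on separate tensor factors, so $n\delta\ge\min\{n'\delta',1\}$. Since $\ln(1/\min_x\pi(x))\le\poly(\lambda)$, the second claim follows from (\ref{eq:mix}).

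For the third claim, we build from the description of the graph a unitary $W$ of size $\poly(\lambda)$ with
\[
W\,|S\>|0\cdots0\>=|\Gamma'\>|0\cdots0\>\,.
\]
It first adjoins a uniform superposition over $j\in\{1,\ldots,M\}$. It then computes the solution $x$ that corresponds to $(s,j)$ in Lemma~\ref{lem:csp}, and erases $(s,j)$ with the inverse bijection. Next it appends the zero bits of Lemma~\ref{lem:descent}. Finally it prepares the states $|\cF_{\tau,x}\>$ of Lemma~\ref{lem:quad}, each by a unitary on $O(1)$ qubits. The result is uniform because the sizes of these sets do not depend on $x$.

Now let a circuit as in the third claim have expected fidelity $\eta$. Given the description of the signed graph and $|S\>^{\otimes k}$, we compute $(H,Z_0)$, apply $W$ to each copy and add the free bits in the state $|+\>$. We run the circuit. From each of its $k+1$ output registers we discard the free bits, add fresh ancillas and apply $W^\dagger$.

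By Lemma~\ref{lem:gap}, the state $|\Gamma'\>|+\cdots+\>$ is within distance $2^{-\lambda}$ of $|\pi\>$. So our procedure produces $|S\>^{\otimes(k+1)}$ with expected fidelity at least $\eta-O(k+1)2^{-\lambda}$. Take $c=c_0/2$. The procedure has size $2^{\lambda^c}+\poly(\lambda)$, so Lemma~\ref{lem:clone} applies and gives
\[
\eta\le2^{-\lambda^{c_0}}+\poly(\lambda)\,2^{-\lambda}\le2^{-\lambda^c}
\]
for large $\lambda$.

\medskip
The theorem concerns algorithms that receive the model as input. Each individual $|\pi\>$ is approximated by a small circuit, which the holder of $K$ knows. It is finding such a circuit from $H$ that is infeasible.

Because the hardness is sub-exponential, padding makes the classical dynamics nearly as fast as it can be.

\begin{cor}
Suppose Assumptions~1 and~2 hold. One can efficiently generate Ising models of range $R$ on a square of $n$ sites, with coefficients of size $\polylog(n)$, that have two properties. With probability $1-n^{-\omega(1)}$, the Glauber dynamics comes within variation distance $1/n$ of $\pi$ in $n\,\polylog(n)$ steps from every state. Every quantum circuit of size $\poly(n)$ that receives the model has expected fidelity $n^{-\omega(1)}$ with $|\pi\>$.
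\end{cor}
\pf Apply Theorem~\ref{thm:main} with $k=0$ and $\lambda=\lceil(\log_2n)^{2/c}\rceil$, so that $2^{\lambda^c}\ge n^{\log_2n}$. The model occupies a block of $\polylog(n)$ sites. Fill the rest of the square with free bits. Discarding these bits cannot lower the fidelity, which gives the second property.

By the theorem, the block is within distance $1/(2n)$ of equilibrium after $\polylog(n)$ updates of its own. After $n\,\polylog(n)$ steps it has received that many updates, and every free bit has been updated, except with probability $1/(2n)$. Conditioned on the times at which the block and each free bit are chosen, they evolve independently. This gives the first property.

\section{Consequences for quantum simulated annealing}

In this section we use the models of Theorem~\ref{thm:main} with $k=0$. A quantity is negligible if it is $\lambda^{-\omega(1)}$.

Recall the algorithm of \cite[Theorem~2]{WA}. Its input is $|\pi_0\>$ and the quantum updates
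\[
|x\>|0\>\mapsto|x\>\sum_y\sqrt{P_i(x,y)}\,|y\>
\]
of ergodic reversible chains $P_0,\ldots,P_r$. If all gaps are at least $\delta$ and $|\<\pi_i|\pi_{i+1}\>|^2\ge p$ for all $i$, it reaches fidelity at least $1/2$ with $|\pi_r\>$. It uses $\poly(r,1/p,1/\delta)$ updates and inverse updates.

\begin{cor}
Suppose Assumptions~1 and~2 hold, and fix any polynomial bound on $r$, $1/p$ and $1/\delta$. Consider a polynomial-time quantum algorithm that receives $(H,Z_0)$. The probability that it outputs circuits for $|\pi_0\>$ and for the updates of such a sequence with $\pi_r=\pi$ is negligible.
\end{cor}
\pf Run the algorithm of \cite{WA} on the output. The combined circuit has polynomial size, and its expected fidelity with $|\pi\>$ is at least half the probability in question. Now apply Theorem~\ref{thm:main}.

\medskip
The intermediate chains here are arbitrary. They need not be local or come from changing the temperature. So for these models no efficient choice of annealing path can succeed, although the final chain mixes rapidly.

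The theorem also separates state preparation from three other forms of access to a state.

\begin{cor}
Suppose Assumptions~1 and~2 hold. Each task below can be performed by polynomial-size quantum circuits, given the model, only with negligible expected fidelity. The accompanying positive statements hold with probability at least $1-2^{-\lambda}$ over the model.
\begin{enumerate}
\item Preparing the thermofield double state $\sum_x\sqrt{\pi(x)}|x\>|x\>$. The thermal state $e^{-H}/Z$ can nevertheless be prepared to trace distance $2^{-\lambda}$ in polynomial time.
\item Preparing $|\pi\>$ from a classical sampler and a classical algorithm for its amplitudes. Both exist and run in polynomial time, with variation distance and relative error $O(2^{-\lambda})$, respectively.
\item Preparing the ground state of the parent Hamiltonian of $|\pi\>$. This is a two-dimensional, frustration-free, stoquastic sum of finite-range projectors. It has a unique ground state and gap at least $1/\poly(\lambda)$.
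\end{enumerate}
\end{cor}
\pf A layer of CNOT gates maps the thermofield double state to $|\pi\>|0\cdots0\>$. Running the Glauber dynamics prepares the thermal state, and it is also the sampler in the second item. The amplitudes are approximated by $e^{-H(x)/2}/\sqrt{Z_0}$. Both algorithms can be written down from $(H,Z_0)$, so they give an adversary nothing new.

For the third item we use the standard construction \cite{VWPC}. Let $\Lambda$ be the diagonal matrix with entries $\sqrt{\pi(x)}$, and let $P^{(i)}$ resample bit $i$. Then $I-\Lambda P^{(i)}\Lambda^{-1}$ is an orthogonal projector with nonpositive off-diagonal entries. It acts within distance $R$ of bit $i$ and annihilates $|\pi\>$. The sum over $i$ is similar to $n(I-P)$, so its gap is $n\delta$. In all three cases the hardness follows from Theorem~\ref{thm:main}.

\medskip
The second item says that, under our assumptions and up to exponentially small errors, a state that is computationally tractable in the sense of Van den Nest \cite{VdN} need not be efficiently preparable from its classical description.

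\medskip
{\it Conclusions and Discussions}.--- Under Assumptions~1 and~2, rapid mixing of the Glauber dynamics does not imply efficient quantum sampling, even for finite-range Ising models in two dimensions with known partition function. General quantum sampling algorithms therefore need some hypothesis beyond the gap of the final chain, such as the slowly-varying sequence of \cite{AT,WA}. Our result concerns coherent samples. It does not address the separate question \cite{Richter} of speeding up the production of classical samples.

We leave two questions open. Our couplings grow at least polylogarithmically with the system size, and we do not know whether the result holds with couplings bounded by a constant. It would also be desirable to remove obfuscation. For $k\ge1$ this may be difficult. The generator can prepare $|\pi\>$, anyone can verify it with the quantum walk, and nobody else can copy it, so the models give a form of public-key quantum money. For $k=0$ we know of no comparable obstacle.

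\end{document}
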